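# Plateau Avoidance by Moving Neurons in ReLU Networks: Five at a Time Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Active Neuron Least Squares (ANLS) method of Ainsworth and Shin trains a univariate ReLU network by moving one bias and then refitting all the coefficients. It is designed to escape the plateaux on which gradient descent stalls, but its convergence guarantee says nothing about the loss that it reaches.

We determine how far this strategy can go when each step may move $p$ biases to arbitrary positions. Compare a network of width $n$ that no such step improves with the best network of width $k$, on $m$ equidistant inputs, where $k\ge11$ and $24(k+1)\le n\le m/2$. The worst ratio of the two losses is infinite for $p\le2$, of exact order $km^3/n$ for $p=3$, of exact order $km/n$ for $p=4$, and at most one for $p\ge5$. With five neurons per step, the excess loss contracts by a factor $1-1/(4k+3)$ at every iteration, for all data and all initial biases. With four, an open set of initial biases can be trapped forever. For $p\ge5$ and large $k$, the width needed to exclude such failures is $k+\Theta(k/p)$.

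## 1. Introduction

Gradient descent on a neural network often spends long periods at an almost constant loss. For univariate two-layer ReLU networks, Ainsworth and Shin [1] linked these plateaux to periods in which no bias crosses a training input. Their ANLS method forces a crossing: it tries moving one bias, solves a least squares problem for each candidate, and keeps the best. Multivariate searches over activation patterns followed [2, 3], and stepwise selection of knots has a long history in spline regression [4].

Little is known about where such searches stop. The guarantee for ANLS is that its losses have a limit [1, Proposition 4.1], and the local search in [3] is a heuristic. Results on spurious minima [5, 6] concern small changes of the parameters, which cannot relocate a neuron. The closest positive results come from sparse optimization. Exchanging one term at a time matches the best $k$-term fit using $O(\kappa^2k)$ terms, where $\kappa$ is a restricted condition number [7], and adaptive regularization lowers this to $O(\kappa k)$ [8]. For ReLU neurons on the inputs $1,\dots,m$, however, $\kappa$ is at least of order $m^3$: one neuron has squared norm at least $m^3/3$, while a second difference of three neurons has norm one. These results therefore say nothing when there are fewer neurons than data.

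A small example shows the difficulty. Put the labels $1/20$, $1$ and $-1$ at the inputs $-3$, $1$ and $11$, and zero at the other integers from $-3$ to $13$. Nine neurons fit these data exactly. Yet there is a network of width twelve with positive loss that cannot be improved by moving any two neurons anywhere (section 5). Its surplus neurons form a zigzag that is invisible on the data and cannot be taken apart one neuron at a time.

We ask how many neurons must move together to rule this out. Our findings are as follows.

- For every $p$, we find how poor a network can be when no move of $p$ neurons improves it. The threshold is five, and the orders below the threshold are sharp (Theorem 3.1).
- Every monotone method that moves at most four neurons per step can be trapped on an open set, even when combined with gradient flow (Theorem 3.2).
- A five-neuron version of ANLS converges geometrically at a rate independent of the data and of $\kappa$ (Theorem 4.1).
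- The surplus width required by $p$-neuron moves has exact order $k/p$ (Theorem 4.2).

Several ingredients are borrowed. Joining two lines with two neurons comes from [1, Appendix F]. Averaging over trial exchanges is the standard way to bound a locality gap [9], and guarantees that improve with the exchange size are familiar in geometric local search [10]. Saving knots in one place to spend them in another is used to study estimators in [11]. Also, dynamic programming [12] together with [1, Proposition F.1] already gives, in polynomial time, a network of width $O(k)$ as good as the best one of width $k$. Our subject is what a search over a few neurons at a time can achieve.

Section 2 sets up the problem. Section 3 gives the lower bounds, and section 4 the method that overcomes them. Section 5 contains two examples. The longer proofs are in the appendices.

## 2. Model Problem

Let $\phi(x)=\max\{x,0\}$, and let $\{(x_i,y_i)\}_{i=1}^m$ be data with $x_1<\dots<x_m$. As in [1], a network of width $n$ and its loss are

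$$f(x)=\sum_{j=1}^n c_j\phi(x-b_j),\qquad \mathcal L(f)=\tfrac12\|f-y\|^2 .$$

Norms and inner products are Euclidean and taken over the inputs. A *knot* is a point at which the slope changes. The networks of width $n$ are exactly the continuous piecewise linear functions that vanish near $-\infty$ and have at most $n$ knots.

For $\mathbf b\in\mathbb R^n$, let $S(\mathbf b)$ be the span of the neurons $\phi(\cdot-b_j)$, and put

$$F(\mathbf b)=\min_{f\in S(\mathbf b)}\mathcal L(f),\qquad \mathcal L_k^*=\inf_{\mathbf a\in\mathbb R^k}F(\mathbf a).$$

A *$p$-move* replaces at most $p$ entries of $\mathbf b$ by arbitrary real numbers. We call $\mathbf b$ *$p$-terminal* if no $p$-move decreases $F$. Every ANLS candidate is a $1$-move, so ANLS stops at every $1$-terminal vector.

Fix any $x_0<x_1$ and let $X=\{x_0,x_1,\dots,x_m\}$. We use the following form of the gluing construction of [1].

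**Lemma 2.1.** *Let $\lambda$ be affine and $t\in\mathbb R$. On the inputs, $\lambda\mathbb I_{x>t}$ equals a combination of two neurons with biases in $X$. It also equals a combination of $\phi(\cdot-t)$ and one neuron with bias in $X$.*

*Proof.* If no input exceeds $t$, the function vanishes on the inputs. Otherwise let $x_i$ be the first input above $t$. For $s\in\{x_{i-1},t\}$, the neurons with biases $s$ and $x_i$ vanish at $x_1,\dots,x_{i-1}$ and span the affine functions on $[x_i,\infty)$. ∎

Throughout, $c$ and $C$ denote positive absolute constants, and $\asymp$ means equality up to such constants.

## 3. Locality Gap Analysis

### 3.1. Terminal Networks

Let $G_p(m,n,k)$ be the least $R\ge0$ such that $F(\mathbf b)\le R\,\mathcal L_k^*$ for all labels on $m$ equidistant inputs and all $p$-terminal $\mathbf b\in\mathbb R^n$. Set $G_p=\infty$ if there is no such $R$.

**Theorem 3.1.** *Let $k\ge11$ and $24(k+1)\le n\le m/2$. Then*

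$$G_1=G_2=\infty,\qquad G_3\asymp\frac{km^3}{n},\qquad G_4\asymp\frac{km}{n},\qquad G_p\le1\quad(p\ge5).$$

*For $p\le2$, there are labels that eleven neurons fit exactly and a $p$-terminal vector of width $n$ with positive loss.*

*Proof.* See Appendix B. ∎

Thus the limit in [1, Proposition 4.1] is bounded by no multiple of the optimal loss, even with one neuron for every two data points. The examples have labels bounded by $2$ and coefficients of size $O(n)$. They are also fully trained in the sense of [1], because their residuals vanish wherever a neuron is active.

The threshold arises as $5=2+3$. Two new biases are needed to cut the zigzag and release its neurons. The other $p-2$ must improve the fit elsewhere. One neuron adds a ramp, which disturbs distant data and may gain only order $m^{-3}$. Two add a step, which may gain only order $m^{-1}$. Three add a hat, which is local.

### 3.2. Permanent Plateaux

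One might try to leave a terminal network by accepting moves of equal loss, by allowing slightly uphill moves, or by alternating with gradient flow. On a slightly modified data set, none of these helps.

**Theorem 3.2.** *Let $k,n,m$ be as in Theorem 3.1. There are a data set of at most $2m$ points, numbers $F_0,\zeta>0$ with $F_0\ge c\,(km/n)\,\mathcal L_k^*$, and a nonempty open set $U\subset\mathbb R^n$ such that:*

1. *$F_0\le F<F_0+\zeta$ on $U$.*
2. *Every $4$-move from $U$ that ends in $\{F<F_0+\zeta\}$ ends in $U$.*
3. *Every continuous path in $\{F<F_0+\zeta\}$ that starts in $U$ stays in $U$.*

*Proof.* See Appendix C. ∎

The rule for choosing moves is arbitrary. Since $U$ is open, the Gaussian initial biases used in [1] fall in it with positive probability. We do not claim that this probability is large.

## 4. Avoidance of Plateaux

### 4.1. Five-Neuron Least Squares

Starting from any $\mathbf b^{(0)}$, repeat the following steps.

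- Step 1: Among the vectors obtained from $\mathbf b^{(t)}$ by moving at most five entries to points of $X$, let $\mathbf b^{(t+1)}$ minimize $F$.
- Step 2: Stop if the loss has not decreased.

**Theorem 4.1.** *For any data, any $\mathbf b^{(0)}\in\mathbb R^n$, and every $k\ge1$ with $n\ge24(k+1)$,*

$$F(\mathbf b^{(t+1)})-\mathcal L_k^*\le\Big(1-\frac1{4k+3}\Big)\big(F(\mathbf b^{(t)})-\mathcal L_k^*\big).$$

*The method stops after finitely many steps, with loss at most $\mathcal L_k^*$.*

*Proof.* See Appendix A. ∎

Every $4k+3$ steps divide the excess over $\mathcal L_k^*$ by at least $e$, so there is no plateau above that level. The method does not need to know $k$. Each step examines $O(n^5m^5)$ candidates, and we make no claim of practical efficiency.

### 4.2. The Required Width

Let $n_p(k)$ be the least integer such that, for all $n\ge n_p(k)$ and all data, every $p$-terminal $\mathbf b\in\mathbb R^n$ satisfies $F(\mathbf b)\le\mathcal L_k^*$. By Theorem 3.1, no such integer exists when $p\le4$ and $k\ge11$.

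**Theorem 4.2.** *Let $p\ge5$ and $k\ge2p+3$. Then*

$$k+\Big\lfloor\frac{k}{2p+3}\Big\rfloor\le n_p(k)\le24(k+1).$$

*If $p\ge9$, then also $n_p(k)\le\lceil (p+2)(k+4)/(p-8)\rceil$. Consequently $n_p(k)-k\asymp k/p$.*

*Proof.* See Appendix D. ∎

Larger moves therefore reduce the surplus width in inverse proportion, but no fixed $p$ removes it.

## 5. Examples

Both examples can be checked by hand.

### 5.1. An Invisible Zigzag

For the data in section 1, take the network that vanishes outside $[1/2,23/2]$ and has these twelve knots.

| knot | $\frac12$ | $2-\frac1{48}$ | $\frac52$ | $\frac72$ | $\cdots$ | $\frac{19}2$ | $10+\frac1{48}$ | $\frac{23}2$ |
|---|---|---|---|---|---|---|---|---|
| value | $0$ | $\frac{71}{24}$ | $-71$ | $71$ | $\cdots$ | $71$ | $-\frac{71}{24}$ | $0$ |

It fits every label except the one at $-3$, so its loss is $1/800$. A better network of width twelve needs a new knot to the left of $-3$. It then has at most eleven knots in $(-1,13)$, and by Lemma B.1 two of these must also be new. Hence the biases are $2$-terminal.

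### 5.2. Sharpness of the Contraction Factor

Let $v$ take alternating values $\pm1$ on $K$ consecutive integers and vanish elsewhere. Put

$$u=\Delta^2v,\qquad \Delta^2v(i)=v(i+1)-2v(i)+v(i-1).\tag{5.1}$$

Then $u$ is supported on $K+2$ integers, $\|u\|^2\ge4K$, and $K+4$ neurons interpolate $u$ on all the integers.

Use $u$ as the labels, with $K=k-4$, and start with all biases to the right of the data. Then $\mathcal L_k^*=0$ and $F\ge2K$. For a network $\psi$ available after a $5$-move, $\Delta^2\psi$ is nonzero at no more than ten points of the support of $v$. Thus $|\langle u,\psi\rangle|=|\langle v,\Delta^2\psi\rangle|\le10\sqrt6\,\|\psi\|$, and the loss drops by at most $300$. The order $1/k$ in the one-step estimate of Theorem 4.1 is therefore optimal.

## 6. Conclusion

Relocating neurons and refitting by least squares avoids plateaux, for all data and all initial biases, exactly when at least five neurons may move together and the network has enough surplus width. Below five we found the exact order of the failure, and from five on the exact order of the surplus. The lower bounds are worst-case statements. They do not exclude success with fewer neurons from typical starts, or by methods that accept large increases of the loss. We have not determined the sharp constants in Theorem 4.2 or treated multivariate inputs.

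## Appendix A. Proof of Theorem 4.1

Order the biases so that $b_1\le\dots\le b_n$. Let $f\in S(\mathbf b)$ be optimal, let $g$ be any network of width $k$, and put $d=g-f$ and $r=y-f$. The gain from adding $h$ to $f$ is

$$\gamma(h)=\mathcal L(f)-\mathcal L(f+h)=\langle r,h\rangle-\tfrac12\|h\|^2 .$$

Since $\gamma(h+h')=\gamma(h)+\gamma(h')-\langle h,h'\rangle$, the gain is additive over disjoint supports and subadditive over functions of the same sign.

The *cells* are $J_l=(b_l,b_{l+1}]$ for $0\le l\le n$, where $b_0=-\infty$ and $b_{n+1}=\infty$. Empty cells are counted. On $J_l$, the network $f$ equals the affine function $f_l=\sum_{j\le l}c_j(x-b_j)$. If $g$ equals an affine function $\lambda$ on $W=(b_i,b_j]$, where $1\le i<j\le n$, then

$$f+d\,\mathbb I_W=\sum_{l\le i\ \text{or}\ l>j}c_l\phi(x-b_l)+(\lambda-f_i)\mathbb I_{x>b_i}+(f_j-\lambda)\mathbb I_{x>b_j}.\tag{A.1}$$

By Lemma 2.1, this function is realized on the inputs using two new biases from $X$ and none of the neurons $i+1,\dots,j-1$. We call those neurons *interior* to $W$. A *window* is such a block of at least six cells, so it has at least five interior neurons.

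**Lemma A.1.** *Let $n\ge24(k+1)$. There are windows $W_1,\dots,W_N$ with no cell in common, and functions $h_1,\dots,h_{N'}$ on the inputs, such that:*

*(a) $\gamma(d)\le\sum_s\gamma(d\,\mathbb I_{W_s})+\sum_s\gamma(h_s)$.*

*(b) Each $h_s$ vanishes on all the windows. It is a combination of at most three neurons with biases in $X$ and of old neurons interior to no window. The inputs split into at most seven consecutive groups on each of which $h_s$ is affine.*

*(c) $N'\le4k+3$, and we may arrange either $N=N'$ or $N\ge n/8$, as we choose.*

*Proof.* Suppose that $\mu\le k$ cells contain a knot of $g$. The other cells among $J_1,\dots,J_{n-1}$ form at most $\mu+1$ maximal runs. A run of $\ell\ge6$ cells can be cut into any number of windows from $1$ to $\lfloor\ell/6\rfloor$. Summing over all runs,

$$\sum\lfloor\ell/6\rfloor\ge\frac{n-1-\mu-5(\mu+1)}6=\frac n6-\mu-1\ge\max\Big\{4k+3-\mu,\ \frac n8\Big\}.$$

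Also $4k+3-\mu\ge\mu+1$. The runs of at least six cells can therefore be cut into exactly $4k+3-\mu$ windows, or into at least $n/8$.

We split the rest of $d$ into the functions $h_s$. Each shorter run $R$ gives one function $d\,\mathbb I_R$, which needs two new biases by (A.1). If $J_0$ contains no knot of $g$, then $d=0$ there. If $J_n$ contains none, then $d\,\mathbb I_{J_n}$ is one function and needs one new bias.

A cell containing $s\ge1$ knots of $g$ splits into $s+1$ half-open pieces on which $d$ is affine. The first and last pieces give one function each. Indeed, by Lemma 2.1 an endpoint at an old bias costs one new bias, and any other finite endpoint costs two. On a piece unbounded to the left, $d=0$.

In each of the other $s-1$ pieces, split the inputs into at most two consecutive groups on which $d$ has one sign. On a group $x_i,\dots,x_j$ with $i<j$, write

$$d(x)=d(x_i)\frac{x_j-x}{x_j-x_i}+d(x_j)\frac{x-x_i}{x_j-x_i}.$$

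Extended by zero to the other inputs, the two terms have the same sign. They are hats with biases $x_{i-1},x_i,x_j$ and $x_i,x_j,x_{j+1}$, where $x_{m+1}$ is omitted. A group of one input needs a single hat. The cell thus gives at most $2+4(s-1)$ functions.

The total is at most $(\mu+1)+1+(4k-2\mu)$. We pad with zero functions to $N'=4k+3-\mu$. Part (a) follows from the subadditivity of $\gamma$. ∎

*Proof of Theorem 4.1.* Let $\Gamma\ge0$ be the decrease of $F$ achieved by Step 1 at $\mathbf b$. Apply the lemma with $N=N'$. The function $f+d\,\mathbb I_{W_s}+h_s$ uses at most five new biases, all in $X$, and leaves at least five old neurons unused. It is therefore available to a candidate, so $\gamma(d\,\mathbb I_{W_s})+\gamma(h_s)\le\Gamma$. Summing over $s$ gives

$$F(\mathbf b)-\mathcal L(g)=\gamma(d)\le(4k+3)\Gamma .$$

Taking the infimum of $\mathcal L(g)$ proves the estimate. The iterates lie in a finite set, so the method stops. At that point $\Gamma=0$, and hence $F\le\mathcal L_k^*$. ∎

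## Appendix B. Proof of Theorem 3.1

An increasing affine change of variable lets us take the inputs to be any $m$ consecutive integers. The case $p\ge5$ follows from Theorem 4.1.

### B.1. Upper bounds for $p=3,4$

Let $x_i=i$, let $\mathbf b$ be $p$-terminal, and apply Lemma A.1 with $N\ge n/8$. For a window $W$, put $r_W=r-d\,\mathbb I_W$. If $\psi$ is a network of width $p-2$ with $\|\psi\|>0$, then $f+d\,\mathbb I_W+a\psi$ is available after a $p$-move for every $a\in\mathbb R$. Optimizing over $a$ gives

$$\gamma(d\,\mathbb I_W)+\frac{\langle r_W,\psi\rangle^2}{2\|\psi\|^2}\le0 .$$

In particular, $\gamma(d\,\mathbb I_W)\le0$ for every window. Fix the window on which $g$ has the least loss. There $-\gamma(d\,\mathbb I_W)\le\frac12\|(g-y)\mathbb I_W\|^2\le8\mathcal L(g)/n$, so

$$|\langle r_W,\psi\rangle|\le4\|\psi\|\sqrt{\mathcal L(g)/n}.\tag{B.1}$$

Expand a nonzero $h=h_s$ as $\sum_ia_i\psi_i$ in the following way.

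- For $p=4$, use the steps $\psi_i=\mathbb I_{x\ge i}$, $1\le i\le m$, and set $\beta=1$.
- For $p=3$, use the ramps $\psi_i=\phi(\cdot-i)$, $0\le i<m$, and set $\beta=3$.

Each $\psi_i$ has width $p-2$ on the inputs, and $\|\psi_i\|^2\le m^\beta$. The $a_i$ are the first or second differences of $h$, extended by zero to the left. Since $h$ has at most seven affine parts, $\sum|a_i|\le C\max|h|\le C\|h\|$. As $h$ vanishes on $W$, (B.1) gives

$$\gamma(h)\le\frac{\langle r,h\rangle^2}{2\|h\|^2}=\frac{\langle r_W,h\rangle^2}{2\|h\|^2}\le\frac{Cm^\beta}{n}\mathcal L(g).$$

By Lemma A.1(a), $F(\mathbf b)\le(1+Ckm^\beta/n)\mathcal L(g)$. Since $km^\beta/n\ge1$, both upper bounds follow.

### B.2. A rigid chain

Let $n\ge6$ and $\alpha=1/(4n)$. Define $\boldsymbol\tau\in\mathbb R^n$ by $\tau_j=j-\frac12$, except that $\tau_2=2-\alpha$ and $\tau_{n-1}=n-2+\alpha$. For a function $\psi$, put

$$z_j=(-1)^j\psi(\tau_j)\quad(j=2,\,n-1),\qquad z_j=2\alpha(-1)^j\psi(\tau_j)\quad(3\le j\le n-2).$$

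If $2\le j\le n-2$ and $\psi$ is affine on $[\tau_j,\tau_{j+1}]$, linear interpolation at the point $j$ gives

$$z_{j+1}-z_j=(-1)^{j+1}\omega_j\psi(j).\tag{B.2}$$

Here $\omega_2=\omega_{n-2}=1+2\alpha$, and $\omega_j=4\alpha$ otherwise. The rigidity of the chain comes from the bound $\sum\omega_j\le3$, which does not depend on its length.

For $0\le\delta\le1/10$, let $f_\delta\in S(\boldsymbol\tau)$ vanish outside $(\tau_1,\tau_n)$ and have $z_2=3-2\alpha$ and $z_{j+1}=z_j+\omega_j\delta$. Then $f_\delta$ vanishes at $-1,0,n,n+1$, and

$$f_\delta(1)=1,\qquad f_\delta(j)=(-1)^{j+1}\delta\quad(2\le j\le n-2),\qquad 1\le(-1)^{n-1}f_\delta(n-1)\le2 .$$

**Lemma B.1.** *Let $\psi$ be continuous and piecewise linear, with at most $n-1$ knots in $(-1,n+1)$. Let $\eta$ be the maximum of $|\psi-f_\delta|$ over the integers $-1,\dots,n+1$, and suppose that $\eta\le1/10$. Then:*

*(a) $\eta\ge\delta$.*

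*(b) $\psi$ is affine on $[j-1,j]$ for some $3\le j\le n-2$.*

*(c) At least two knots of $\psi$ in $(-1,n+1)$ are not entries of $\boldsymbol\tau$.*

*Part (c) remains true with $\boldsymbol\tau$ replaced by any vector in an open neighborhood $V\subset\prod_j(j-1,j)$ of $\boldsymbol\tau$ that does not depend on $\psi$.*

*Proof.* We use an elementary count. Suppose that the chord slopes of $\psi$ over $\ell+1$ successive nonoverlapping intervals alternately rise and fall strictly. In each interval choose a point of differentiability where $\psi'$ is at least the chord slope at a peak, or at most the chord slope at a trough. Successive values of $\psi'$ differ, so there are at least $\ell$ knots between the outermost points.

(a) Suppose that $\eta<\delta$. The chord slopes over $[-1,0]$ and $[n,n+1]$ have modulus at most $0.2$. Those over $[0,1]$ and $[n-1,n]$ have modulus at least $0.8$, with signs $+$ and $(-1)^n$. For $2\le j\le n-2$, the slope over $[j-1,j]$ has sign $(-1)^{j+1}$. These $n+1$ slopes alternately rise and fall. This forces $n$ knots, a contradiction.

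(b) The chords over $[-1,0]$, $[0,1]$ and $[1,2]$ force two knots in $(-1,2)$. Likewise there are two in $(n-2,n+1)$. At most $n-5$ knots remain for the $n-4$ intervals $(j-1,j)$ with $3\le j\le n-2$.

(c) We have $|\psi|\le0.2$ at $2,\dots,n-2$, so $|z_j|\le0.2$ for the index $j$ in (b). Suppose that at most one knot is new. Then one of $(-1,\tau_j)$ and $(\tau_j,n+1)$ contains no new knot. The two cases are symmetric, so take the first.

Summing (B.2) gives $|\psi(\tau_2)|\le0.2+3\cdot0.2=0.8$. Since $\psi$ is affine on $[-1,\tau_1]$, we also have $|\psi(\tau_1)|=\frac12|3\psi(0)-\psi(-1)|\le0.2$. Since $\psi$ is affine on $[\tau_1,\tau_2]$, it follows that $|\psi(1)|\le0.8$. This contradicts $\psi(1)\ge0.9$.

This argument expresses $\psi(1)$ as a linear form in $\psi(-1),\psi(0),\psi(2),\dots,\psi(j)$ and bounds that form by $0.8$ on a fixed box. The coefficients depend continuously on the knot vector. There are finitely many choices of $j$ and of the side, so all the bounds stay below $0.9$ near $\boldsymbol\tau$. ∎

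### B.3. A residual that two neurons barely reduce

Take the inputs $n+2-m,\dots,n+1$, and let $Z$ be the set of those below $-1$. Put $K=k-10$ and $M=\lfloor m/10\rfloor$. The hypotheses give $m\le11M$ and $|Z|=m-n-3\ge4M+K+2$. Place the sequence $u$ of (5.1) so that its support $B$ has at least $2M$ points of $Z$ on each side. Write $\|\cdot\|_Z$ for the norm over $Z$, and set

$$\Lambda_0=0,\qquad\Lambda_1=64/M^3,\qquad\Lambda_2=720^2/M .$$

**Lemma B.2.** *Let $\psi$ be continuous and piecewise linear with at most $q\le2$ knots in $(-\infty,-1]$. Then $\|\psi-\varepsilon u\|_Z^2\ge\varepsilon^2(\|u\|^2-\Lambda_q)$ for every $\varepsilon>0$.*

*Proof.* By completing the square, it suffices to show that $|\langle u,\psi\rangle|\le\sqrt{\Lambda_q}\,\nu$, where $\nu=\|\psi\|_Z$. We have $\langle u,\psi\rangle=\langle v,\Delta^2\psi\rangle$. A knot at $t$ with slope change $a$ contributes $a\max\{1-|i-t|,0\}$ to $\Delta^2\psi(i)$. This settles $q=0$.

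Call a linear piece of $\psi$ *long* if it contains $M$ points of $Z$. If its slope is $s$ and its mean on $M$ consecutive such points is $\bar\psi$, then

$$M\bar\psi^2+s^2M(M^2-1)/12\le\nu^2 .$$

Hence $|s|\le4\nu M^{-3/2}$, and $|\psi|\le45\nu M^{-1/2}$ on the part of the piece within the convex hull of $Z$.

If $q=1$, the inner product vanishes unless the knot lies in the convex hull of $B$. In that case both pieces are long, so $|\langle v,\Delta^2\psi\rangle|\le|a|\le8\nu M^{-3/2}$.

If $q=2$, a piece that meets $B$ and is not long lies between the two knots. Both of its neighbors are then long, which bounds $\psi$ at its endpoints. So $|\psi|\le45\nu M^{-1/2}$ throughout $B$. At most four terms of $\langle v,\Delta^2\psi\rangle$ are nonzero, and each has modulus at most $4\max_B|\psi|$. ∎

### B.4. Lower bounds for $p\le4$

Let $\delta=0$ if $p\le2$, and let $\delta=4\varepsilon\sqrt{\Lambda_{p-2}}$ if $p=3,4$. Choose $\varepsilon>0$ so small that

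$$\delta\le1/10,\qquad F_0:=\tfrac12\varepsilon^2\|u\|^2<1/200 .$$

Use the labels $y=\varepsilon u+f_\delta$. All networks in $S(\boldsymbol\tau)$ vanish on $Z$, and $f_\delta$ fits the other labels, so $F(\boldsymbol\tau)=F_0$.

Suppose that a $p$-move admits a network $\psi$ with $\mathcal L(\psi)<F_0$. All errors of $\psi$ are then below $1/10$. Let $q$ be its number of knots in $(-\infty,-1]$, all of which are new. Lemma B.2 shows that $q\ge1$. Lemma B.1 therefore applies, and part (c) gives $q\le p-2$. This is impossible for $p\le2$. For $p=3,4$, Lemmas B.1(a) and B.2 give

$$\mathcal L(\psi)\ge F_0-\tfrac12\varepsilon^2\Lambda_{p-2}+\tfrac12\delta^2>F_0,$$

again a contradiction. Thus $\boldsymbol\tau$ is $p$-terminal.

For comparison, interpolate $\varepsilon u$ with $K+4$ neurons, and fit the labels at $1$ and $n-1$ with two hats. This network has width $k$ and loss at most $n\delta^2/2$. For $p\le2$, we obtain $\mathcal L_k^*=0<F_0$, and we may take $k=11$. For $p=3,4$, the bound $F_0\ge2K\varepsilon^2$ gives

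$$F_0\ge\frac{K}{4n\Lambda_{p-2}}\,\mathcal L_k^* .\tag{B.3}$$

Since $K\ge k/11$ and $M\ge m/11$, the lower bounds follow. ∎

## Appendix C. Proof of Theorem 3.2

Keep the constants of section B.4 for $p=4$, but use the chain $f_0$. On its piece containing $j$, for $0\le j\le n$, its slope $s_j$ is given by

$$s_0=s_n=0,\qquad s_1=2,\qquad s_{n-1}=2(-1)^n,\qquad s_j=(-1)^{j+1}\sigma\quad(2\le j\le n-2),$$

where $\sigma=(3-2\alpha)/\alpha$. These slopes have peaks at odd $j$ and troughs at even $j$.

Put $\rho=\delta/\sigma<\alpha$. Add the inputs $j+\rho$ for $0\le j\le n$, and use the labels $\varepsilon u$ on $Z$ and $f_0$ elsewhere. For $2\le j\le n-2$, the label at $j+\rho$ is $\pm\delta$. As before, $F(\boldsymbol\tau)=F_0$. Replacing $f_0$ by zero on $[2,n-2]$ leaves six knots. Adding the interpolant of $\varepsilon u$ gives a network of width $k$ and loss at most $n\delta^2/2$. Thus (B.3) still holds.

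**Lemma C.1.** *For sufficiently small $\zeta>0$, every network $\psi$ of width $n$ whose loss on the inputs outside $Z$ is below $\zeta$ has exactly $n$ knots, and their ordered vector lies in $V$.*

*Proof.* Let $o(1)$ denote quantities that tend to zero with $\zeta$, uniformly in $\psi$. Choose points of differentiability $\xi_j\in(j,j+\rho)$ with

$$\psi'(\xi_j)\ge s_j-o(1)\quad(j\text{ odd}),\qquad \psi'(\xi_j)\le s_j+o(1)\quad(j\text{ even}).$$

Successive slopes differ. The points $\xi_0,\dots,\xi_n$ therefore lie in distinct closed linear pieces $P_0,\dots,P_n$, and these are all the pieces of $\psi$.

Suppose that $j<n$ and $P_j$ contains $j+1$. Its slope is then within $o(1)$ of the chord slope of $f_0$ over $[j+\rho,j+1]$. That chord slope lies strictly between $s_j$ and $s_{j+1}$, which contradicts the choice of $\xi_j$. In the same way, $P_j$ does not contain $j-1+\rho$ when $j>0$.

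It follows that each $P_j$ contains both $j$ and $j+\rho$. Its line therefore tends to the corresponding line of $f_0$. Since $s_j\ne s_{j+1}$, the intersections of successive lines tend to $\boldsymbol\tau$. ∎

Fix such a $\zeta$ with $\zeta\le\varepsilon^2\Lambda_2$ and $F_0+\zeta\le1/200$. Let $U$ consist of the vectors with $F<F_0+\zeta$ whose increasing rearrangement lies in $V$. It contains $\boldsymbol\tau$. It is open because $F$, an infimum of continuous functions, is upper semicontinuous. Its networks vanish on $Z$, which proves part 1.

For part 2, let $\mathbf b'$ result from a $4$-move from $U$, and let $\psi\in S(\mathbf b')$ have loss below $F_0+\zeta$. Let $q$ count its knots in $(-\infty,-1]$.

If $q\ge1$, Lemma B.1 applied to $f_0$ shows that $q\le2$ and that $\psi$ is affine on some $[j-1,j]$ with $3\le j\le n-2$. The three labels in that interval are $0,\pm\delta,0$, so one error is at least $\delta/2$. Lemma B.2 then gives

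$$\mathcal L(\psi)\ge F_0-\tfrac12\varepsilon^2\Lambda_2+\tfrac18\delta^2=F_0+\tfrac32\varepsilon^2\Lambda_2>F_0+\zeta,$$

a contradiction. Hence $q=0$, and the loss on $Z$ is at least $F_0$. Lemma C.1 now gives $\mathbf b'\in U$.

Finally, a vector in the closure of $U$ has no negative entries. If it also has $F<F_0+\zeta$, the argument for $q=0$ places it in $U$. So $U$ is both open and relatively closed in $\{F<F_0+\zeta\}$, which proves part 3. ∎

## Appendix D. Proof of Theorem 4.2

The bound $24(k+1)$ follows from Theorem 4.1. The last assertion follows from that bound for $5\le p\le8$ and from the two bounds below.

### D.1. Lower bound

Take the inputs $0,\dots,2k-1$ with labels $i^2+\frac12$. The chords through the pairs $\{0,1\},\{2,3\},\dots$ form an interpolating network with first knot $-\frac12$. Hence $\mathcal L_k^*=0$.

Let $j=\lfloor k/(2p+3)\rfloor$ and $n=k+j-1$. Partition the inputs into $2j$ singletons, the first being $\{0\}$, and $k-j$ consecutive pairs, with at least $p+1$ pairs between successive singletons. This is possible because $2j(p+1)\le k-j$.

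Assign the zero function to $\{0\}$, the tangent of $x^2+\frac12$ to each other singleton, and the chord to each pair. Successive lines meet strictly between their groups: at a half-integer, or at distance $2/3$ from a point of tangency. They form a network with $n$ biases $\mathbf b$ that fits every label except the first. All these biases are positive, so $F(\mathbf b)=1/8$.

Suppose that $\mathbf b'\in\mathbb R^n$ admits a network $\psi$ with loss below $1/8$. All its errors are below $\frac12$, so $\psi$ is nonzero at every input. The labels have second difference $2$, so no cell of $\mathbf b'$ contains three inputs. The cells therefore partition the inputs into at most $n$ singletons and pairs, with at least $2k-n=k-j+1$ pairs.

View the old and the new pairs as matchings in the path $0,1,\dots,2k-1$. The new matching is larger, so their symmetric difference contains an alternating path whose two ends are old singletons. This is the usual augmenting path argument [13]. The path contains at least $p+1$ old pairs $\{i,i+1\}$, each split by the new cells. Each interval $[i,i+1)$ thus contains an entry of $\mathbf b'$ and none of $\mathbf b$. So $\mathbf b$ is $p$-terminal, and $n_p(k)\ge k+j$.

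### D.2. Upper bound for $p\ge9$

Let $(p-8)n\ge(p+2)(k+4)$, let $\mathbf b$ be $p$-terminal, and use $f,g,d,\gamma$ from Appendix A. List the biases of $f$ (*white marks*) and of $g$ (*black marks*) together as $t_1\le\dots\le t_{n+k}$. They cut the line into *slots* $I_j=(t_j,t_{j+1}]$ for $0\le j\le n+k$, where $t_0=-\infty$ and $t_{n+k+1}=\infty$. For a set $A$ of slots, put $e(A)=\gamma(d\,\mathbb I_A)$. This is additive in $A$, and we must show that its total is nonpositive.

*Cost of an exchange.* Let $\lambda_j$ be the sum of the affine expressions of the neurons at $t_1,\dots,t_j$, taking only black neurons if $I_j\in A$ and only white ones otherwise. Then

$$f+d\,\mathbb I_A=\sum_{j\ge1}(\lambda_j-\lambda_{j-1})\mathbb I_{x>t_j}.$$

Call a mark *inner* if both adjacent slots lie in $A$, and *boundary* if exactly one does. An inner black mark contributes one new neuron, and an inner white mark contributes nothing. A boundary mark needs at most two new neurons by Lemma 2.1. Any other mark contributes an old neuron or nothing. Since $\mathbf b$ is terminal, $e(A)\le0$ whenever

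$$\operatorname{cost}(A):=\#\{\text{inner black}\}+2\,\#\{\text{boundary}\}\le\min\{p,\ \#\{\text{inner white}\}\}.\tag{D.1}$$

*Necklaces.* A *seam* consists of four dummy black marks separated by three dummy slots, on which $e=0$. Close the alternating list of slots and marks into a necklace with one seam. We will shorten this necklace while keeping three properties:

1. Each remaining real mark is flanked by its two original slots.
2. Cyclically successive real slots are separated either by their common real mark or by at least four dummy marks.
3. The numbers $n_w$ and $n_b$ of white and black marks, dummies included, satisfy $(p-8)n_w\ge(p+2)n_b$.

All three hold initially. An *arc* is a stretch that begins and ends with a slot, and we identify it with its set of real slots. Its real marks are inner, by property 1. Any other original mark adjacent to its real slots occurs at one of its two extremes or on one of the two sides of a separation by dummies. Each such mark costs at most two. By property 2, the cost of an arc is therefore at most its number of black marks plus four. Likewise, the cost of the whole necklace is at most $n_b$.

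*Induction.* We show by induction on $T=n_w+n_b$ that the necklace has $e\le0$. If $T\le2p$, then $n_b\le\min\{p,n_w\}$, and (D.1) applies.

Otherwise, consider the $T$ arcs that contain exactly $2p-4$ marks. Any of them with at least $p$ white marks has cost at most $p$, and so has $e\le0$. If all of them have at least $p$ white marks, summing over them proves the claim, because every slot is covered equally often.

In the remaining case, some arc has fewer than $p$ white marks. By property 3, the average number of white marks in an arc is at least $(2p-4)(p+2)/(2p-6)\ge p$. Sliding an arc by one place changes this number by at most one. Some arc therefore has exactly $p$ white and $p-4$ black marks, and it has $e\le0$.

Replace this arc and its two flanking marks by a seam. Properties 1 and 2 persist. The number $n_w$ falls by at most $p+2$ and $n_b$ falls by at least $p-8$, so property 3 persists as well. Since $T$ decreases, the induction is complete. Hence $F(\mathbf b)\le\mathcal L(g)$ for every network $g$ of width $k$. ∎
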